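\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Robustness\\ for Delayed Higher Order Sliding Mode Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of integrators under delayed higher order sliding mode control is shown to be input-to-state stable with respect to measurement noise and perturbations outside the control channel. The assumption is that the implicit Lyapunov function of the delay-free design decreases strictly for all admissible matched disturbances, which follows from linear matrix inequalities. The proof consists of one compactness argument and one scalar comparison. It gives the theorem of Labbadi, Efimov and Fridman for every delay and every exponent $\chi>1$, with one matrix inequality taken in the form that their proof uses. A separate fourth order example shows that a correction is needed: with that inequality as printed, the statement is false.
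\end{abstract}

\section{Introduction}

Sliding mode controllers reject bounded matched disturbances exactly and converge in finite time \cite{Utkin}. Higher order sliding mode control (HOSMC) achieves this for any relative degree \cite{Levant}. Its gains can be computed from linear matrix inequalities (LMIs) by the implicit Lyapunov function (ILF) method \cite{PEP15,PEP16}, which goes back to \cite{Korobov}. These feedbacks are discontinuous at the origin, and they chatter once the state arrives there.

Delayed sliding mode control \cite{Delayed} counters chattering by letting the gain depend on the recent past. Its ILF version for arbitrary order is due to \cite{Labbadi}. Labbadi, Efimov and Fridman \cite[Theorem~9]{LEF} then stated that this controller provides input-to-state stability (ISS) with respect to noise and mismatched perturbations when its exponent $\chi>1$ is close enough to $1$. Theirs is the only earlier proof known to us, and our aim is to give a simpler one.

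The idea can be seen on a double integrator with measured state $y$, where the control is
\[
u(t)=-k_1\frac{y_1(t)}{\Psi^2}-k_2\frac{y_2(t)}{\Psi}.
\]
The delay-free law takes $\Psi=V(y(t))$, with $V$ the ILF, and is homogeneous. The delayed law takes the larger of $V(y(t))$ and a memory term, and homogeneity is lost. But the memory term is at most $e^{1-\chi}<1$ times the recent maximum of $V(y)$. If the state is about to cross a slowly decreasing upper bound that lies well above the noise level, then $V(y(t))$ is close to that maximum, and the memory is inactive. At such an instant the loop is the homogeneous one, which prevents the crossing.

The ingredients are known. That $\Psi=V(y(t))$ under a Razumikhin condition is already used in \cite[(5.4)]{LEF}. Scaling to a compact sphere is the standard route to ISS of homogeneous systems \cite{Ryan,Bernuau}; see \cite{Zimenko} for homogeneity in the analysis of delays. Comparison at a first crossing time is the classical argument of Razumikhin and Halanay \cite{Halanay}.

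In this note the memory is removed \emph{before} any derivative is estimated, so that homogeneity does all the estimating. The proof in \cite{LEF} instead expands the perturbed derivative into a quadratic form with five blocks and three multipliers, converts three side conditions into gains, and invokes the Razumikhin ISS theorem of \cite{Teel}. None of these steps is needed here, no stability theorem is quoted, and the restriction on $\chi$ disappears. One LMI printed in \cite{LEF} has to be corrected, as explained in Remark~\ref{rem:lmi}. The example in Section~\ref{sec:example} justifies the correction and plays no part in the proof of ISS.

\section*{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, and gradients are row vectors. For symmetric matrices, $\succ$ and $\succeq$ denote the usual orders, and $\lambda_{\min}$, $\lambda_{\max}$ the extreme eigenvalues.
\item Suprema of measurable signals are essential suprema, and $\|w\|_\infty=\sup_t|w(t)|$. (The proof is the same if all suprema are taken pointwise.)
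\item For a delay $\eta>0$, $x_t(\theta)=x(t+\theta)$ with $\theta\in[-\eta,0]$. The space $C_\eta=C([-\eta,0],\R^n)$ carries the maximum norm $\|\cdot\|$.
\item $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions.
\end{itemize}

\section{Problem Statement}

The plant is the perturbed chain of integrators
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+b\bigl(u(t)+d(t)\bigr)+\delta(t),\qquad y(t)=x(t)+w(t),
\end{equation}
where $x(t)\in\R^n$, $Ax=(x_2,\dots,x_n,0)^\top$ and $b=(0,\dots,0,1)^\top$. All inputs are measurable and essentially bounded. The matched disturbance belongs to $\mathcal D=\{d:\|d\|_\infty\le\Delta\}$ for a given $\Delta>0$. As in \cite{LEF}, the mismatched perturbation satisfies $b^\top\delta\equiv0$. The noise $w$ is defined on $[-\eta,\infty)$, since the controller reads past outputs. The sizes of $w$ and $\delta$ are arbitrary. The task is to prove ISS of the closed loop with respect to $(w,\delta)$, uniformly in $d\in\mathcal D$.

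\section{Preliminaries}

We derive the required properties of the delay-free design of \cite{PEP15,PEP16}, and then define ISS.

\subsection{ILF-based HOSMC}

Let $G=\diag(n,\dots,1)$ and $D(\lambda)=\diag(\lambda^n,\dots,\lambda)$ for $\lambda>0$. Then
\begin{equation}\label{eq:comm}
AD(\lambda)=\lambda^{-1}D(\lambda)A,\qquad b=\lambda^{-1}D(\lambda)b.
\end{equation}
A design is a pair $X=X^\top\in\R^{n\times n}$, $Y\in\R^{1\times n}$ with
\begin{equation}\label{eq:pos}
X\succ0,\qquad XG+GX\succ0.
\end{equation}
Put $P=X^{-1}$, $K=YP$, $H=PG+GP\succ0$ and $S=\{z:z^\top Pz=1\}$.

For $x\ne0$ and $z=D(1/\lambda)x$, the quantity $z^\top Pz$ has derivative $-z^\top Hz/\lambda<0$ in $\lambda$ and decreases from $\infty$ to $0$. The ILF $V(x)$ is the unique $\lambda$ for which $z\in S$, and $V(0)=0$. By uniqueness and the implicit function theorem, $V$ is smooth away from the origin and
\begin{equation}\label{eq:hom}
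V(D(\lambda)x)=\lambda V(x),\qquad \nabla V(z)=\frac{2z^\top P}{z^\top Hz}\quad(z\in S).
\end{equation}
Since $x\in D(V(x))S$ for $x\neq0$,
\begin{equation}\label{eq:bounds}
\alpha_1(V(x))\le|x|\le\alpha_2(V(x)),
\end{equation}
where $\alpha_1(r)=\sqrt{\lambda_{\min}(X)}\min\{r,r^n\}$ and $\alpha_2(r)=\sqrt{\lambda_{\max}(X)}\max\{r,r^n\}$ belong to $\mathcal K_\infty$. Thus $V$ is continuous on $\R^n$ and has compact sublevel sets.

The delay-free control is
\[
u_0(y)=KD\bigl(1/V(y)\bigr)y,\qquad y\ne0.
\]
It is continuous, and $u_0(D(\lambda)y)=u_0(y)$. The design requirement is that $V$ has a negative derivative under this control when $w=\delta=0$. On $S$, by \eqref{eq:hom}, this reads
\begin{equation}\label{eq:dec}
z^\top P\bigl[(A+bK)z+bd\bigr]<0\qquad\text{for all }z\in S,\ |d|\le\Delta.
\end{equation}

\begin{lem}\label{lem:lmi}
Conditions \eqref{eq:pos} and \eqref{eq:dec} hold if, for some $\varrho_1,\varrho_2,\mu>0$,
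\begin{gather}
X\succ0,\qquad\begin{bmatrix}\Upsilon&b\\ b^\top&-\varrho_2\end{bmatrix}\preceq0,\label{eq:lmi1}\\
XG+GX\succeq\mu X,\qquad \mu\varrho_1>\varrho_2\Delta^2,\label{eq:lmi2}
\end{gather}
where $\Upsilon=AX+XA^\top+bY+Y^\top b^\top+\varrho_1(XG+GX)$.
\end{lem}

\begin{proof}
Condition \eqref{eq:pos} is immediate, and $H\succeq\mu P$. Evaluating the block matrix on the vector $(Pz,d)$ gives
\[
2z^\top P\bigl[(A+bK)z+bd\bigr]\le-\varrho_1z^\top Hz+\varrho_2d^2\le-\mu\varrho_1+\varrho_2\Delta^2<0.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:lmi}
The hypotheses printed in \cite[(3.2)]{LEF} are \eqref{eq:lmi1} and, after a Schur complement,
\begin{equation}\label{eq:printed}
XG+GX\succeq X^2,\qquad\varrho_1>\varrho_2\Delta^2>0.
\end{equation}
When the proof there absorbs the term $\varrho_2\Delta^2$, just after \cite[(5.3)]{LEF}, it uses $z^\top Hz\ge1$ on $S$. This is \eqref{eq:lmi2} with $\mu=1$, whereas \eqref{eq:printed} gives the lower bound $\lambda_{\min}(X)$. Section~\ref{sec:example} shows that \eqref{eq:lmi1} and \eqref{eq:printed} alone do not imply ISS.

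We assume only \eqref{eq:pos} and \eqref{eq:dec}. This covers the case $\mu=1$. It also covers every design for which the nominal estimate $\dot V\le-(\varrho_1-\varrho_2\Delta^2)$ stated in \cite[Theorem~1]{LEF} is valid, since that estimate implies \eqref{eq:dec}. Finally, it covers every solution of the printed LMIs if the disturbance bound is changed to $\Delta\sqrt{\lambda_{\min}(X)}$.
\end{rem}

\subsection{Robust stability}

\begin{defn}
A closed loop for \eqref{eq:plant} is \emph{ISS uniformly in $d\in\mathcal D$} if there are $\beta\in\mathcal{KL}$ and $\iota\in\mathcal K$ such that every solution, for any $x_0\in C_\eta$ and any admissible $d,w,\delta$, obeys
\[
|x(t)|\le\beta(\|x_0\|,t)+\iota\bigl(\max\{\|w\|_\infty,\|\delta\|_\infty\}\bigr),\qquad t\ge0.
\]
\end{defn}

\section{Design of delayed HOSMC}

Given $\chi>1$ and $\eta>0$, the controller of \cite{Labbadi,LEF} is
\begin{equation}\label{eq:u}
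u(t)=KD\bigl(1/\Psi(y_t)\bigr)y(t),\qquad
\Psi(y_t)=\max\Bigl\{V(y(t)),\,e^{1-\chi}\min\{W(t),W(t)^\chi\}\Bigr\},
\end{equation}
where $W(t)=\sup_{-\eta\le\theta\le0}V(y(t+\theta))$. The property that we use is immediate from this formula:
\begin{equation}\label{eq:off}
y(t)\ne0\ \text{ and }\ e^{1-\chi}W(t)\le V(y(t))\quad\Longrightarrow\quad u(t)=u_0(y(t)).
\end{equation}

Since $\Psi(y_t)\ge V(y(t))$, the control is bounded by $\bar u=\sqrt{KXK^\top}$, which excludes finite escape. A \emph{solution} is a continuous extension of $x_0\in C_\eta$ that is locally absolutely continuous for $t\ge0$ and satisfies \eqref{eq:plant}, \eqref{eq:u} almost everywhere, any value $|u|\le\bar u$ being allowed when $\Psi=0$. The control is continuous in $x_t$ wherever $\Psi>0$. Hence this notion includes the generalized solutions obtained by convexification \cite{KM}, which are the ones considered, and assumed to exist, in \cite{LEF}.

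\section{Main result}

\begin{thm}\label{thm:main}
Let \eqref{eq:pos} and \eqref{eq:dec} hold, as they do under the LMIs \eqref{eq:lmi1}, \eqref{eq:lmi2}. Then for all $\chi>1$ and $\eta>0$ the system \eqref{eq:plant}, \eqref{eq:u} is ISS with respect to $w$ and $\delta$, $b^\top\delta\equiv0$, uniformly in $d\in\mathcal D$. More precisely, there is $\eps>0$, depending only on $X,Y,\Delta,\chi$, such that every solution satisfies
\begin{equation}\label{eq:est}
V(x(t))\le Me^{-\eps t/(\eta+M)}+N/\eps,\qquad t\ge0,
\end{equation}
where $M=\max_{-\eta\le\theta\le0}V(x_0(\theta))$ and $N=\max\{\sup_tV(w(t)),\,\sup_tV(A^\top\delta(t))\}$.
\end{thm}

\begin{proof}
Since $b^\top\delta=0$, we have $\delta=Av$ with $v=A^\top\delta$. When $u=u_0(y)$, the derivative of $V$ along \eqref{eq:plant} is therefore
\[
F(x,w,v,d)=\nabla V(x)\bigl[A(x+v)+b\bigl(u_0(x+w)+d\bigr)\bigr].
\]
This function is continuous where $x\ne0$ and $x+w\ne0$. It is unchanged when $D(\lambda)$ is applied to $x,w,v$, by \eqref{eq:comm} and the identity $\nabla V(D(\lambda)x)D(\lambda)=\lambda\nabla V(x)$, which follows from \eqref{eq:hom}.

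\emph{Step 1: choice of $\eps$.} We claim that there is $\eps>0$ such that, for vectors $x\ne0$, $x',w,w',v$ and any $|d|\le\Delta$, the conditions
\begin{equation}\label{eq:if}
V(x')\le e^{\eps}V(x),\qquad\max\{V(w),V(w'),V(v)\}\le\eps V(x)
\end{equation}
imply
\begin{equation}\label{eq:then}
e^{1-\chi}V(x'+w')<V(x+w),\qquad F(x,w,v,d)<-\eps.
\end{equation}
Both statements are invariant under a common dilation of the five vectors, so we may take $x\in S$. If the claim failed along a sequence $\eps\to0$, the offending tuples would be bounded by \eqref{eq:bounds}. They would have a limit point with $V(x')\le V(x)=1$ and $w=w'=v=0$. At that point \eqref{eq:then} holds with $\eps=0$, by $\chi>1$ and \eqref{eq:dec}. By continuity it holds for all nearby tuples and all small $\eps$, a contradiction.

\emph{Step 2: comparison.} Fix $R>N/\eps$ and put $B(t)=R+Me^{-\eps t/(\eta+M)}$. This function is nonincreasing, it exceeds $V(x(t))$ on $[-\eta,0]$, and
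\[
\dot B(t)\ge-\eps,\qquad B(t-\eta)<e^{\eps}B(t),\qquad N<\eps B(t)\qquad(t\ge0).
\]
Suppose that $V(x(T))=B(T)$ for a first time $T>0$. By continuity, for all $t$ in some interval $[T_0,T]$ with $0<T_0<T$,
\[
\max_{-\eta\le\theta\le0}V(x(t+\theta))\le B(t-\eta)<e^{\eps}V(x(t)),\qquad N<\eps V(x(t)).
\]
So for almost all such $t$ and almost all $\theta\in[-\eta,0]$, condition \eqref{eq:if} holds with $x,w,v$ evaluated at $t$ and with $x'=x(t+\theta)$, $w'=w(t+\theta)$. The first inequality in \eqref{eq:then} and \eqref{eq:off} give $u(t)=u_0(y(t))$. The second then gives $\frac{d}{dt}V(x(t))<-\eps\le\dot B(t)$. Thus $V(x(t))-B(t)$ decreases on $[T_0,T]$, although it is negative at $T_0$ and zero at $T$. Hence no such $T$ exists, and letting $R\downarrow N/\eps$ proves \eqref{eq:est}.

The function $\beta_0(M,t)=Me^{-\eps t/(\eta+M)}$ belongs to $\mathcal{KL}$. By \eqref{eq:bounds} and $|A^\top\delta|\le|\delta|$, estimate \eqref{eq:est} gives ISS with $\beta(r,t)=\alpha_2\bigl(2\beta_0(\alpha_1^{-1}(r),t)\bigr)$ and $\iota(r)=\alpha_2\bigl(2\alpha_1^{-1}(r)/\eps\bigr)$.
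\end{proof}

Since $|z_i|\le\sqrt{X_{ii}}$ on $S$, estimate \eqref{eq:est} also yields
\[
\limsup_{t\to\infty}|x_i(t)|\le\sqrt{X_{ii}}\,(N/\eps)^{n-i+1},\qquad i=1,\dots,n.
\]
These are the accuracy orders familiar from homogeneous HOSMC \cite{Levant}, with constants independent of the delay. The compactness argument does not supply a numerical value of $\eps$. Hyperexponential convergence for $w=\delta=0$ is a separate statement \cite[Theorem~8]{LEF}, which is neither used nor reproved here.

\section{Example}\label{sec:example}

It remains to show that the hypothesis cannot be left in the form \eqref{eq:printed}.

\begin{prop}\label{prop:example}
For $n=4$ there are $X,Y,\varrho_1,\varrho_2,\Delta$ satisfying \eqref{eq:lmi1} and \eqref{eq:printed} with the following property. For all $\chi>1$ and $\eta>0$, the system \eqref{eq:plant}, \eqref{eq:u} with $w=\delta=0$ has an unbounded solution for some $d$ with $\|d\|_\infty<\Delta$.
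\end{prop}

\begin{proof}
For $c>0$, the substitution $(X,Y,\varrho_2,\Delta,x,d)\mapsto(c^2X,c^2Y,\varrho_2/c^2,c\Delta,cx,cd)$ preserves \eqref{eq:lmi1}, the product $\varrho_2\Delta^2$ and the closed-loop equations. If $XG+GX\succ0$, a small $c$ produces $XG+GX\succeq X^2$. It therefore suffices to satisfy \eqref{eq:pos}, \eqref{eq:lmi1} and $\varrho_1>\varrho_2\Delta^2>0$. For $z\in S$ write
\[
s(z)=b^\top Pz,\qquad h(z)=z^\top Hz,\qquad g(z)=\frac{s(z)^2}{4h(z)}-1.
\]

\emph{An undamped loop.} For $a>3$ put
\begin{gather*}
\xi_1=(1,0,-1,0)^\top,\quad\xi_2=(0,1,0,-1)^\top,\quad
\xi_3=(a,0,-1,0)^\top,\quad\xi_4=(0,a,0,-1)^\top/\sqrt a,\\
X_0=\sum_{i=1}^4\xi_i\xi_i^\top,\qquad K_0=-(1/a,\,0,\,1+1/a,\,0),\qquad A_0=A+bK_0.
\end{gather*}
The matrix $A_0$ maps the basis $\xi_1,\xi_2,\xi_3,\xi_4$ to $-\xi_2,\ \xi_1,\ -\xi_4/\sqrt a,\ \xi_3/\sqrt a$. Hence $A_0X_0+X_0A_0^\top=0$. The matrix $X_0G+GX_0$ splits, on the indices $\{1,3\}$ and $\{2,4\}$, into the blocks
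\[
\begin{bmatrix}8(1+a^2)&-6(1+a)\\-6(1+a)&8\end{bmatrix},\qquad
\begin{bmatrix}6(1+a)&-8\\-8&2(1+1/a)\end{bmatrix}.
\]
Their determinants $4(7a^2-18a+7)$ and $4(3a-1)(a-3)/a$ are positive, so $X_0$ satisfies \eqref{eq:pos}.

The curve $z_0(\tau)=\xi_1\sin\tau+\xi_2\cos\tau$ solves $dz/d\tau=A_0z$ and lies on $S$ for $X=X_0$. Along it $X_0^{-1}z_0=-(\sin\tau,\cos\tau,a\sin\tau,a\cos\tau)^\top/(a-1)$, and so
\[
s(z_0)=-\frac{a\cos\tau}{a-1},\qquad h(z_0)=\frac{2(a-3)}{a-1}+2\sin^2\tau.
\]
As $a\downarrow3$, the ratio $s^2/h$ tends almost everywhere to $\frac98\cot^2\tau$, which is not integrable. By Fatou's lemma we can fix $a>3$ such that
\begin{equation}\label{eq:mean}
\int_0^{2\pi}g(z_0(\tau))\,d\tau>0,\qquad\max_\tau|s(z_0(\tau))|<\frac32.
\end{equation}

\emph{The design.} For small $\kappa>0$ take $\varrho_1=\kappa$, $\varrho_2=4/\kappa$ and $\Delta=3\kappa/8$, so that $\varrho_2\Delta^2=9\kappa/16<\varrho_1$. Let $X$ have the same diagonal as $X_0$, and solve
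\begin{equation}\label{eq:equal}
\Upsilon+\tfrac{\kappa}{4}bb^\top=0.
\end{equation}
The entries with $i\le j\le3$ read $X_{i+1,j}+X_{i,j+1}+\kappa(10-i-j)X_{ij}=0$. They determine $X_{12},X_{23},X_{34}$, then $X_{13},X_{24}$, then $X_{14}$. The last row determines $Y$. This unique solution is polynomial in $\kappa$ and equals $(X_0,K_0X_0)$ at $\kappa=0$. For small $\kappa>0$ it satisfies \eqref{eq:pos} and, by a Schur complement, \eqref{eq:lmi1}.

\emph{A growing solution.} Apply first the control $u_0(x)$ and the disturbance $d=\kappa s(z)/4$, where $z=D(1/V(x))x$. By \eqref{eq:comm}, \eqref{eq:hom} and \eqref{eq:equal}, $\dot V=\kappa g(z)$. In the time $\tau$ defined by $dt=V\,d\tau$, the loop is equivalent to
\begin{equation}\label{eq:polar}
\frac{dz}{d\tau}=(A+bK)z+\kappa\Bigl(\tfrac14s(z)b-g(z)Gz\Bigr),\qquad
\frac{d\ln V}{d\tau}=\kappa g(z).
\end{equation}
In the coordinates $X^{-1/2}z$, the first equation is a vector field on the unit sphere that depends smoothly on $\kappa$ near $0$. At $\kappa=0$ it has the periodic orbit $z_0$, whose nontrivial multipliers are $e^{\pm2\pi\mathrm i/\sqrt a}\ne1$. The implicit function theorem, applied to the Poincar\'e map, gives a periodic orbit for each small $\kappa$, and this orbit and its period depend continuously on $\kappa$.

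Fix a small $\kappa>0$. By \eqref{eq:mean}, on this orbit $\max|d|<\Delta$ and $g$ has positive mean. Hence $V\to\infty$ and $\inf_{\tau\ge0}V>0$, so $t\to\infty$ with $\tau$. Moreover, $|\dot V|\le L:=\kappa\max_S|g|$.

Finally, let $\chi>1$ and $\eta>0$. Multiplying $V$ by a constant preserves \eqref{eq:polar}, so we may assume that $e^{1-\chi}(V+L\eta)\le V$ along the whole solution. Start this solution at time $-\eta$ and use its first segment as $x_0$. For $t\ge0$ we have $W(t)\le V(x(t))+L\eta$. By \eqref{eq:off}, this unbounded trajectory also solves \eqref{eq:plant}, \eqref{eq:u}.
\end{proof}

\section{Conclusions}

If the ILF decreases strictly under the delay-free control for all admissible matched disturbances, then the delayed HOSMC is ISS with respect to noise and perturbations with $b^\top\delta\equiv0$, for all $\chi>1$ and $\eta>0$. The reason is that the memory is inactive whenever the state is about to cross the bound \eqref{eq:est}. The LMIs \eqref{eq:lmi1}, \eqref{eq:lmi2} guarantee the required decrease, while \eqref{eq:lmi1}, \eqref{eq:printed} in general do not. Computing a good value of $\eps$ for a given design is left for future work.

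\end{document}
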